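# Lower Bounds on Roundoff Errors at the Optimal Semidefinite Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** To first order, the worst roundoff error of a polynomial program with $n$ inputs and $m$ roundings is the maximum of a sum of $m$ absolute values of polynomials. For box-constrained inputs, Magron proposed to approach this maximum from below by semidefinite programs (SDP) of size $O(mk^n)$, with error $O(k^{-1/2})$. Later analyses of measure-based bounds give $O(k^{-2})$, which those bounds cannot improve.

We construct a monotone hierarchy of lower bounds of size $O(mk^n)$ with relative error $O(k^{-2n/(n-1)})$, uniformly in $m$. It applies to every compact semialgebraic input set, and it is exact when $n=1$. We prove that the exponent $2n/(n-1)$ is optimal among all semidefinite formulations in which the unit roundoffs enter linearly. The proof uses no complexity assumption. We also show that the equivalence asserted in Magron's theorem fails, and that his SDP can exceed the maximum it is meant to bound.

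## 1. INTRODUCTION

A program that evaluates a polynomial in floating-point arithmetic returns a perturbed value, and verification needs to know how large the perturbation can be. Tools such as Real2Float [Magron et al. 2017] certify upper bounds. Lower bounds show how close these certificates are to the worst case of the rounding model.

In the multiplicative model, the first-order error has the form $l(x,e)=\sum_{j=1}^m e_js_j(x)$. The input $x$ ranges over a set $X\subset\mathbb R^n$, and $e$ ranges over a small box. The task is to bound $l^\star=\max|l|$ from below. Typically $m$ is much larger than $n$, so the dependence on $m$ matters.

Lasserre [2011] bounds the maximum of a polynomial from below by integrating it against sum-of-squares densities of degree $2k$. For a box $X$, Magron [2018] adapted this idea to $l$ by using densities in $x$ alone. This gives a robust SDP, with one matrix inequality for each $e$. His main result, Theorem 3.3, asserts that the robust SDP is equivalent to a single SDP of size at most $(m+1)\binom{n+k}{k}$, whose values increase to $l^\star$. The accompanying estimates are $O(k^{-1/2})$ for the error and $O(m^3\binom{n+k}{k}^3)$ for the cost.

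The rate of measure-based bounds on a box is now known to be $\Theta(k^{-2})$ [de Klerk and Laurent 2020; Slot and Laurent 2022]. See Laurent and Slot [2024] for a survey that covers other sets. Evaluation on a Chebyshev grid with $O(k^n)$ points also gives $O(k^{-2})$ [Piazzon and Vianello 2018]. To our knowledge, no faster rate uniform in $m$ was known at size $O(mk^n)$. Recent degree bounds for sum-of-squares certificates [Blomenhofer et al. 2026] concern bounds from the other side. Applied directly to $l$, they involve $n+m$ variables or $2^m$ polynomials.

Lower bounds on the size of general SDP formulations were proved by Lee et al. [2015] and strengthened by Kothari and Lin [2026]. Pelleriti and Pokutta [2026] obtain $\exp(\Omega(\nu))$ for constraint satisfaction on $\nu$ bits. To identify an optimal rate we need the sharp constant in such an exponent. Conditional hardness results for related piecewise linear problems are due to Froese et al. [2025].

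**Contributions.**

- Theorem 3.4 gives monotone SDP lower bounds of size $O(mk^n)$ with relative error $O(k^{-2n/(n-1)})$, uniformly in $m$. The rate is $k^{-4}$ for two inputs and $k^{-3}$ for three. On a box, the bounds dominate those of the robust SDP at every order.
- The theorem holds for every compact semialgebraic $X$. Magron [2018] treats boxes and mentions general polynomial constraints as an open problem.
- Theorem 4.4 and Corollary 4.5 show that the exponent is optimal whenever $X$ has nonempty interior, already for $s_j$ of degree two.

Section 2 states the problem and gives counterexamples to the earlier equivalence. Section 3 presents the new hierarchy, and Section 4 proves its optimality.

## 2. ROUNDOFF ERRORS AND SEMIDEFINITE PROGRAMMING

### 2.1 Rounding Model and Problem Statement

Let $X\subset\mathbb R^n$ be nonempty, compact and semialgebraic, and let a program implement a polynomial $f$ on $X$. Its $j$th rounding multiplies an intermediate result by $1+e_j$, where $|e_j|\le\varepsilon_j$. The unit roundoffs $\varepsilon_j$ may differ, as in mixed precision. Write $\hat f(x,e)$ for the result and $E=\prod_j[-\varepsilon_j,\varepsilon_j]$.

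The part of $\hat f-f$ that is linear in $e$ is $l(x,e)=\sum_je_js_j(x)$. We allow $s_1,\dots,s_m$ to be any polynomials of degree at most $d$, where $d\ge1$. Maximizing over $e$ first gives
$$
l^\star:=\max_{X\times E}|l|=\max_{X\times E}l=\max_{x\in X}a_\varepsilon(x),\qquad a_\varepsilon(x):=\sum_{j=1}^m\varepsilon_j|s_j(x)|.\tag{1}
$$
As in Magron [2018], subtracting an interval bound on $|\hat f-f-l|$ turns a lower bound on $l^\star$ into one on $\max|\hat f-f|$.

The *size* of an SDP is the sum of the orders of its semidefinite blocks. In Sections 2 and 3, implied constants depend only on $X$ and $d$.

### 2.2 The Existing Robust Hierarchy

Let $X$ be a box. Let $M_k(p)$ be the matrix of the quadratic form $u\mapsto\int_Xpu^2$ on polynomials of degree at most $k$, for the uniform probability measure. The robust bound is
$$
\lambda'_k:=\min\Big\{\lambda:\ \lambda M_k(1)\succeq\sum_je_jM_k(s_j)\ \text{ for all }e\in E\Big\}.\tag{2}
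$$
It increases to $l^\star$ [Magron 2018, Lemma 3.2]. For $m=1$ and $s_1=x_1$ on $[-1,1]^n$, its relative error is $\Theta(k^{-2})$ [de Klerk and Laurent 2020].

Normalize $E=[-1,1]^m$ and take full rank factorizations $M_k(s_j)=2L_jR_j$. Place the $L_j$ side by side to form $L$, and stack the $R_j$ to form $R$. Theorem 3.3 of that paper asserts that $\lambda'_k$ equals
$$
\lambda''_k:=\min_{\lambda,\tau}\left\{\lambda:\ \begin{pmatrix}\lambda M_k(1)-\tau LL^{\mathsf T}&R^{\mathsf T}\\R&\tau\mathbf I\end{pmatrix}\succeq0\right\}.\tag{3}
$$
The proof applies a result on unstructured perturbations [El Ghaoui et al. 1998] to a diagonal perturbation, and only $\lambda''_k\ge\lambda'_k$ follows. Indeed, if $R\ne0$, the constraint in (3) says that $\tau>0$ and
$$
\lambda M_k(1)\succeq\sum_jY_j,\qquad\text{where}\quad Y_j:=\tau L_jL_j^{\mathsf T}+\tau^{-1}R_j^{\mathsf T}R_j\succeq\pm M_k(s_j).\tag{4}
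$$

**Example 2.1 (the equivalence fails for every factorization).** Take $X=[-1,1]$, $k=1$, $s_1=\sqrt3\,x$ and $s_2=(7-15x^2)/2$. In the orthonormal basis $(1,\sqrt3\,x)$,
$$
M_1(s_1)=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad M_1(s_2)=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.
$$
Hence $\lambda'_1=\sqrt2$. Testing $Y_j\succeq\pm M_1(s_j)$ on the eigenvectors of $M_1(s_j)$ gives $\operatorname{tr}Y_j\ge2$. Taking traces in (4) gives $\lambda''_1\ge2$.

**Example 2.2 (the value need not be a lower bound).** Take $s_1=1$ and $s_2=2$, so that $l^\star=3$. Use $R_j=\mathbf I$, the factor given by row reduction. With $M=M_k(1)$, (4) yields
$$
\lambda M\succeq\tfrac54\tau M^2+2\tau^{-1}\mathbf I\succeq\sqrt{10}\,M.
$$
Thus $\lambda''_k\ge\sqrt{10}>l^\star$ for every $k$.

## 3. A FASTER SDP HIERARCHY FOR ROUNDOFF ERRORS

We show that $O(K^{n-1})$ segments inside $X$ capture the maximum of every polynomial of degree at most $d$ to accuracy $O(K^{-2})$. On each segment, an SDP of size $O(m)$ maximizes $a_\varepsilon$ exactly.

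We first recall the Markov–Lukács theorem.

**Property 3.1.** *A univariate polynomial of degree at most $d$ is nonnegative on $[0,1]$ if and only if it equals $u_0+t(1-t)u_1$ for even $d$, or $tu_0+(1-t)u_1$ for odd $d$. Here $u_0,u_1$ are sums of squares and each term has degree at most $d$.*

The cone $\mathcal Q_d$ of these polynomials is therefore described by two Gram matrices whose orders sum to $d+1$.

Below, segments are closed, and a point counts as a segment. The idea of sampling positions together with normals comes from the approximation of convex bodies [Bronshtein and Ivanov 1975]. The estimate for the box is the known Chebyshev grid estimate, included for its constant.

**Lemma 3.2.** *Let $n\ge2$. For $K=1,2,4,\dots$ there are nested families $\mathcal S_K$ of $O(K^{n-1})$ segments contained in $X$, with unions $X_K$, such that every polynomial $p$ of degree at most $d$ satisfies*
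$$
\max_Xp-\max_{X_K}p\le\frac{C_1}{K^2}\max_X|p|.\tag{5}
$$
*The constant $C_1$ depends only on $X$ and $d$. For $X=[-1,1]^n$, one can take $C_1=\pi^2d^2/8$ and the segments $[-1,1]\times\{u\}$ with $u\in\Gamma_K^{n-1}$, where $\Gamma_K=\{\cos(i\pi/K):0\le i\le K\}$.*

*Proof.* We use two standard facts.

- A semialgebraic set is a finite disjoint union of smooth semialgebraic submanifolds, which we call strata [Bochnak et al. 1998, Proposition 2.9.10].
- A fixed bounded semialgebraic set of dimension at most $e$ meets $O(K^e)$ cubes of a grid of side $1/K$ [Yomdin and Comte 2004, Chapter 5].

*Construction.* Fix such a partition of $X$. Let $\mathcal N$ be the set of pairs $(x,\nu)$ where $x\in X$ and $\nu$ is a unit vector normal at $x$ to the stratum containing $x$. An open stratum contributes nothing to $\mathcal N$. A stratum of dimension $e<n$ contributes a manifold of dimension $e+(n-e-1)=n-1$. So $\mathcal N$ is a bounded semialgebraic set of dimension at most $n-1$.

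Consider the closed cubes of the grid $K^{-1}\mathbb Z^n$, which have diameter $\delta=\sqrt n/K$. We select two kinds of segments.

1. Take the connected components of $X\cap(\mathbb R\times\{u\})$ for all $u\in K^{-1}\mathbb Z^{n-1}$. Only $O(K^{n-1})$ of these lines meet $X$. The number of components on each is bounded in terms of the degrees of the polynomials defining $X$.
2. For each pair of cubes $(P,P')$ such that $P\times P'$ meets $\mathcal N$, let $\nu'$ be the centre of $P'$. Take a point $x_{P,P'}$ maximizing $\langle\nu',\cdot\rangle$ on $X\cap P$. There are $O(K^{n-1})$ such pairs.

Let $\mathcal S_K$ contain everything selected at the resolutions $1,2,\dots,K$. These families are nested, and they have $O(K^{n-1})$ members because $n\ge2$.

*Error.* Among polynomials of degree at most $d$, fix a complement of the subspace of those vanishing on $X$. On this complement, $\max_X|p|$ is a norm. We may assume that $p$ lies in it and has norm one. The gradient and Hessian of $p$ are then bounded on $\operatorname{conv}X$ by a constant $C_0=C_0(X,d)$.

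Let $x^*$ maximize $p$ on $X$, and put $g=\nabla p(x^*)$. For $x\in X$,
$$
p(x^*)-p(x)\le\langle g,x^*-x\rangle+\tfrac12C_0|x^*-x|^2.\tag{6}
$$

Suppose $g\ne0$, and put $\nu=g/|g|$. Since $x^*$ maximizes $p$ on its stratum, $(x^*,\nu)\in\mathcal N$. Choose $P\times P'$ containing this pair, and let $x=x_{P,P'}$. Then $|x^*-x|\le\delta$ and $\langle\nu',x^*-x\rangle\le0$. Hence
$$
\langle\nu,x^*-x\rangle\le\langle\nu-\nu',x^*-x\rangle\le\delta^2,
$$
and the right side of (6) is at most $2C_0\delta^2$.

Suppose $g=0$. Some point $x'$ on one of the lines is within $\delta$ of $x^*$. If $x'\in X$, take $x=x'$. Otherwise $[x^*,x']$ contains a boundary point $x''$ of $X$. Its stratum is not open, so $(x'',\nu)\in\mathcal N$ for some $\nu$. A pair of cubes containing $(x'',\nu)$ supplies a selected point $x$ within $2\delta$ of $x^*$. In both cases the right side of (6) is at most $2C_0\delta^2$. This proves (5).

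*The box.* Write $x^*=\cos\vartheta^*$ coordinatewise. Choose $\vartheta$ with $\cos\vartheta\in\Gamma_K^n\subset X_K$ and $|\vartheta-\vartheta^*|_\infty\le\pi/(2K)$. The function
$$
\phi(t)=p\big(\cos(\vartheta^*+t(\vartheta-\vartheta^*))\big),\qquad t\in\mathbb R,
$$
is a finite sum of sinusoids with frequencies at most $\pi d/(2K)$. It is bounded by $\max_X|p|$, and $\phi'(0)=0$. Bernstein's inequality gives $|\phi''|\le(\pi d/(2K))^2\max_X|p|$. Taylor's formula at $t=1$ gives the stated constant. ∎

For a segment $S$, let $x_S:[0,1]\to S$ be an affine parametrization. The roots of the nonzero polynomials among the $s_j\circ x_S$ cut $(0,1)$ into at most $md+1$ open intervals. On each interval, the sign vector of $(s_1\circ x_S,\dots,s_m\circ x_S)$ is constant. Let $\Sigma(S)\subset\{-1,0,1\}^m$ be the set of these vectors.

For $n\ge2$ and $k\ge1$, let $K$ be the least power of two with $K\ge2k^{n/(n-1)}+d$. For $n=1$, the set $X$ is a finite union of segments, and we take these as $\mathcal S_K$. The hierarchy is
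$$
\begin{aligned}
\rho_k:=\min_\lambda\quad&\lambda\\
\text{s.t.}\quad&\lambda-\sum_{j=1}^m\varepsilon_j\sigma_j\,(s_j\circ x_S)\in\mathcal Q_d,\qquad S\in\mathcal S_K,\ \sigma\in\Sigma(S).
\end{aligned}\tag{7}
$$

**Lemma 3.3.** *The minimum in (7) is attained and equals $\max_{X_K}a_\varepsilon$.*

*Proof.* Each signed sum in (7) is at most $a_\varepsilon\circ x_S$ on $[0,1]$. Outside a finite subset of $[0,1]$, one of these sums equals $a_\varepsilon\circ x_S$. By continuity and Property 3.1, $\lambda$ is feasible exactly when $\lambda\ge a_\varepsilon$ on $X_K$. ∎

**Theorem 3.4.** *Let $X\subset\mathbb R^n$ be nonempty, compact and semialgebraic, with $n\ge2$. Problem (7) is an SDP of size $O(mk^n)$. Its values $\rho_k$ are nondecreasing and satisfy*
$$
0\le l^\star-\rho_k\le C\,k^{-2n/(n-1)}\,l^\star,
$$
*where $C$ depends only on $X$ and $d$. For $X=[-1,1]^n$, one can take $C=d^2/3$, and $\rho_k\ge\lambda'_k$ for every $k\ge1$.*

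*For $n=1$, Problem (7) has size $O(m)$ and value $l^\star$.*

*Proof.* The size is at most $(d+1)(md+1)|\mathcal S_K|$. Together with Lemma 3.3, this settles the case $n=1$.

Let $n\ge2$. Then $|\mathcal S_K|=O(K^{n-1})=O(k^n)$. The sets $X_K$ are nested subsets of $X$, so $\rho_k\le\rho_{k+1}\le l^\star$ by Lemma 3.3.

Let $x^*$ maximize $a_\varepsilon$, and put $p=\sum_j\varepsilon_j\operatorname{sign}(s_j(x^*))\,s_j$. Then $|p|\le a_\varepsilon\le l^\star$ on $X$, and $p(x^*)=l^\star$. By Lemmas 3.2 and 3.3,
$$
\rho_k\ge\max_{X_K}p\ge(1-C_1K^{-2})\,l^\star.
$$
So $C=C_1/4$ works. For the box, this is $\pi^2d^2/32<d^2/3$.

To compare with (2), we use the cubature argument of Martinez et al. [2020]. The product Clenshaw–Curtis rule on $\Gamma_K^n$ has positive weights and is exact up to degree $K\ge2k+d$. For every $e\in E$, the polynomial $\rho_k-l(\cdot,e)$ is nonnegative at its nodes. Hence $\int_X(\rho_k-l(\cdot,e))u^2\ge0$ whenever $\deg u\le k$. Thus $\rho_k$ is feasible for (2). ∎

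**Computational considerations.** The segments depend only on $X$ and $K$, and they are explicit for a box. For general $X$, the pairs of cubes meeting $\mathcal N$ are found by dyadic refinement. Each test and each choice of a point is a real algebraic problem of fixed format, so it takes a bounded number of arithmetic operations.

On each segment, one sorts at most $md$ roots and updates the signed sum as each root is crossed. Building (7) thus takes $O(mk^n\log(2m))$ operations. The problem then splits into $O(mk^n)$ independent SDPs of size $d+1$, and $\rho_k$ is the largest of their values. This compares with the estimate $O(m^3k^{3n})$ for (3).

## 4. OPTIMALITY OF THE CONVERGENCE RATE

### 4.1 Formulations and Factorizations

A size bound needs some restriction on how the SDP depends on the data, since otherwise one could write the single constraint $\lambda\ge l^\star$. We allow arbitrary dependence on $X$ and on the $s_j$. We require only that $\varepsilon$ enter linearly.

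Fix an integer $b\ge1$. A *formulation of size $N$* consists of an affine space $\mathcal L$ and a cone
$$
\mathcal K=\mathbb S_+^N\times\mathcal C_1\times\dots\times\mathcal C_N.
$$
Here $\mathbb S_+^N$ is the cone of positive semidefinite matrices of order $N$, and the $\mathcal C_i\subset\mathbb R^b$ are arbitrary closed convex cones. The value of the formulation is
$$
\operatorname{val}(\varepsilon)=\inf\{\lambda:\ (\varepsilon,\lambda,w)\in\mathcal L\text{ for some }w\in\mathcal K\}.
$$
It has *accuracy* $\delta\in[0,1]$ if $(1-\delta)l^\star(\varepsilon)\le\operatorname{val}(\varepsilon)\le l^\star(\varepsilon)$ for all $\varepsilon\in\mathbb R_+^m$.

Problem (7) is a formulation. So is any SDP whose constraints are jointly affine in its variables and in the coefficients of the polynomials $\varepsilon_js_j$. The cones $\mathcal C_i$ even permit exact nonnegativity constraints on $X$ for polynomials of bounded degree.

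Throughout this section, $\mathbb E$ denotes the uniform average. We start with a variant of the factorization theorem of Yannakakis [1991] and Gouveia et al. [2013].

**Lemma 4.1.** *Consider a formulation of size $N$ and accuracy $\delta$. Take finite families of points $x_v\in X$, vectors $\varepsilon^y\ge0$ and numbers $c_y>l^\star(\varepsilon^y)$. Put*
$$
\Delta(v,y)=c_y-(1-\delta)\,a_{\varepsilon^y}(x_v).
$$
*For each $\gamma>0$ there are matrices $A_v,B_y\succeq0$ of order at most $m+2+N+N(1+2/\gamma)^b$ such that*
$$
\mathbb E\,|\Delta(v,y)-\operatorname{tr}(A_vB_y)|\le\gamma\,\mathbb E\Delta.
$$

*Proof.* Let $\mathcal F=\mathcal L\cap(\mathbb R_+^m\times\mathbb R\times\mathcal K)$. For each $y$, choose $(\varepsilon^y,\lambda_y,w_y)\in\mathcal F$ with $\lambda_y\le c_y$. Replace each factor of $\mathcal K$ by its smallest face containing the corresponding projection of $\mathcal F$. A relative interior point of $\mathcal F$ then lies in the relative interior of the product cone, so strong conic duality applies.

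The function $\lambda-(1-\delta)a_\varepsilon(x_v)$ is linear in $(\varepsilon,\lambda)$ and nonnegative on $\mathcal F$. By duality, it equals on $\mathcal F$ a nonnegative constant plus one nonnegative linear form on each factor. The form on the factor $\mathbb R$ is zero, and a face of $\mathbb S_+^N$ is a semidefinite cone of order at most $N$.

Evaluate at the chosen points and add $c_y-\lambda_y$. This gives $\Delta=\Delta_0+\Delta_1+\dots+\Delta_N$. The matrix $\Delta_0$ has a semidefinite factorization of order $m+2+N$. Each other $\Delta_i$ is nonnegative and has rank at most $b$.

For $i\ge1$, scale the nonzero rows of $\Delta_i$ to unit length in the norm $\mathbb E_y|\cdot|$. By volume comparison, a maximal $\gamma$-separated subset of these rows has at most $(1+2/\gamma)^b$ members. Replace each row by the corresponding multiple of a nearest member. The result is a sum of at most $(1+2/\gamma)^b$ nonnegative matrices of rank one. Its average distance from $\Delta_i$ is at most $\gamma\,\mathbb E\Delta_i$. Append these rank-one terms as diagonal entries to the factors of $\Delta_0$. ∎

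### 4.2 A Matrix of Nearly Maximal Semidefinite Rank

Write $[Q]=\{0,\dots,Q-1\}$. Fix an odd integer $h\ge3$ and positive integers $q,r$ with $(r/h)^q\le1/4$. Put $t=h^q$. For signs $z=(z_I)_{I\in[h]^q}\in\{\pm1\}^t$, define
$$
\psi(z)=t^{-2}\Big(\big(\textstyle\sum_Iz_I\big)^2-1\Big).
$$
Since $t$ is odd, $0\le\psi\le1$. By Grigoriev [2001] and Laurent [2003], $\psi$ is not a sum of squares of polynomials of degree at most $t/4$ on $\{\pm1\}^t$. The cone of such sums is closed. By separation, there is $D:\{\pm1\}^t\to[-1,1]$ with
$$
\mathbb E[D\psi]=-\theta<0,\qquad\mathbb E[Du^2]\ge0\quad\text{whenever }\deg u\le t/4.\tag{8}
$$
The number $\theta\in(0,1]$ depends only on $t$.

The rows of our matrix are indexed by $v\in[Q]^h$. Its columns are indexed by tables of signs $y=(y_{I,u})$, with $I\in[h]^q$ and $u\in[Q]^q$. For $I=(i_1,\dots,i_q)$, let $v_I=(v_{i_1},\dots,v_{i_q})$. Put $y[v]=(y_{I,v_I})_I$. The entry of the matrix is $\psi(y[v])$.

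The next proof follows the method of Lee et al. [2015]. Two features make the exponent nearly maximal. We discard rows of large trace, and we index the tables by tuples, which allows $r/h$ to be close to one.

**Lemma 4.2.** *Suppose that $A_v,B_y\succeq0$ have order $N$ and*
$$
\mathbb E\,|\operatorname{tr}(A_vB_y)-\psi(y[v])|\le\theta/4.
$$
*Then $N\log^r(2N)\ge cQ^r$, where $c>0$ depends only on $h,q,r$.*

*Proof.* *Step 1: a negative eigenvalue.* Restrict to the range of $\mathbb EA_v$ and change basis so that $\mathbb EA_v=\mathbf I$. This preserves the traces $\operatorname{tr}(A_vB_y)$ and does not increase the order.

Let $A'_v=A_v$ if $\operatorname{tr}A_v\le4N/\theta$, and $A'_v=0$ otherwise. By Markov's inequality, at most a fraction $\theta/4$ of the rows is changed. Define
$$
H(y)=\mathbb E_v\big[D(y[v])A'_v\big],\qquad\text{so that}\quad-\mathbf I\preceq H(y)\preceq\mathbf I.
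$$
With $\operatorname{err}(y)=\mathbb E_v|\operatorname{tr}(A_vB_y)-\psi(y[v])|$, we have
$$
\operatorname{tr}(H(y)B_y)\le Z(y):=\mathbb E_v[(D\psi)(y[v])]+\theta/4+\operatorname{err}(y).
$$
Here $Z\ge-1$ and $\mathbb EZ\le-\theta/2$. Hence $Z\le-\theta/4$ with probability at least $\theta/4$. On that event $\operatorname{err}(y)\le1$, so $\operatorname{tr}B_y=\mathbb E_v\operatorname{tr}(A_vB_y)\le2$.

Put $\kappa=\theta/8$. We have shown that, with probability at least $2\kappa$, the matrix $H(y)$ has an eigenvalue at most $-\kappa$.

*Step 2: a witness of low degree.* Let $P(y)=(\mathbf I-H(y))^L$. Summing over eigenvalues gives
$$
\mathbb E\operatorname{tr}\big[(H+\tfrac\kappa2\mathbf I)P^2\big]\le2N(1+\kappa/2)^{2L}-\kappa^2(1+\kappa)^{2L}.
$$
Choose a positive integer $L=O(\log(2N))$ for which the right side is nonpositive. With $W=\mathbb E\operatorname{tr}P^2>0$,
$$
\mathbb E\operatorname{tr}(HP^2)\le-\kappa W/2.\tag{9}
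$$
The entries of $H$ have degree at most $t$ in $y$. So the Fourier expansion
$$
P(y)=\sum_T\widehat P_T\prod_{(I,u)\in T}y_{I,u}
$$
involves only sets with $|T|\le tL$.

*Step 3: restriction to a row.* Call $T$ *heavy for $v$* if $(I,v_I)\in T$ for more than $t/4$ tuples $I$. Since $r^q\le t/4$, these tuples together contain more than $r$ distinct indices $i\in[h]$. For each such index, $v_i$ is one of the at most $qtL$ elements of $[Q]$ occurring in $T$. A union bound over sets of $r$ indices gives
$$
\Pr_v[T\text{ is heavy for }v]\le2^h(qtL/Q)^r.
$$

Let $P_v$ be the part of the expansion over sets that are heavy for $v$. Put $U=(A'_v)^{1/2}P$ and $V=(A'_v)^{1/2}P_v$. In the Frobenius norm, $\mathbb EA'_v\preceq\mathbf I$ and Parseval's identity give
$$
\mathbb E\|U\|^2\le W,\qquad\mathbb E\|V\|^2\le\xi W,\qquad\xi:=\frac{4N}\theta\,2^h\Big(\frac{qtL}Q\Big)^r.
$$
Fix $v$ and all entries of $y$ outside $y[v]$. Then $U-V$ has degree at most $t/4$ in $y[v]$, so (8) applies to each of its entries. Also $\mathbb E[D(y[v])\|U\|^2]=\mathbb E\operatorname{tr}(HP^2)$. By (9) and the Cauchy–Schwarz inequality,
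$$
0\le\mathbb E\big[D(y[v])\,\|U-V\|^2\big]\le\big(-\kappa/2+2\sqrt\xi+\xi\big)W.
$$
Thus $\xi\ge\kappa^2/36$. Since $L=O(\log(2N))$, the lemma follows. ∎

### 4.3 Encoding the Matrix in Roundoff Errors

Suppose that $X$ has nonempty interior. After an affine change of variables, $[0,1]^n\subset X\subset[-R,R]^n$ for some $R\ge1$. We store $v$ in the digits of $x$ and read the digits with trigonometric polynomials. We then approximate sinusoids by sums of absolute values, as in the work of Barron [1993] and Breiman [1993] on ridge functions.

**Lemma 4.3.** *Fix positive integers $g,h,q$ with $h\le ng$, and fix $\gamma\in(0,1)$. For each $Q$ there are $O(Q^{g+3q})$ polynomials $s_j$ of degree at most two, and points $x_v\in X$ for $v\in[Q]^h$, with the following property.*

*Let $\varphi:[Q]^h\to[0,1]$ be a sum of functions that each depend on at most $2q$ coordinates. Then there are $\varepsilon\ge0$ and $c=O(Q^{2g+2q})$ such that*
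$$
a_\varepsilon\le c+\gamma\ \text{ on }X,\qquad|c-a_\varepsilon(x_v)-\varphi(v)|\le2\gamma\ \text{ for all }v.
$$
*The implied constants do not depend on $Q$ or $\varphi$.*

*Proof.* By adding unused coordinates, assume $h=ng$. Index the coordinates by pairs $(i,j)$ with $1\le i\le n$ and $0\le j<g$. Put $\beta=4Q$ and
$$
(x_v)_i=\sum_{j=0}^{g-1}(4v_{ij}+2)\beta^{-j-1}\in[0,1].
$$
Modulo one, $\beta^j(x_v)_i$ lies between $(4v_{ij}+2)/\beta$ and $(4v_{ij}+3)/\beta$. It is therefore in the arc $[v_{ij}/Q,(v_{ij}+1)/Q)$, at distance at least $1/\beta$ from both ends.

For $u\in[Q]$, let $\chi_u$ be the convolution on $\mathbb R/\mathbb Z$ of the indicator of $[u/Q,(u+1)/Q)$ with the Fejér kernel
$$
\frac1J\Big(\frac{\sin\pi Jz}{\sin\pi z}\Big)^2,\qquad J=\lceil h\beta/\gamma\rceil.
$$
The $\chi_u$ are nonnegative trigonometric polynomials of degree less than $J$, and they sum to one. The kernel has mass at most $\beta/(2J)$ outside $[-1/\beta,1/\beta]$. Hence $\chi_{v_{ij}}(\beta^j(x_v)_i)\ge1-\gamma/h$. Define
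$$
G(\vartheta)=\sum_v\varphi(v)\prod_{i,j}\chi_{v_{ij}}(\vartheta_{ij}),\qquad F(x)=G\big((\beta^jx_i)_{i,j}\big).
$$
Both are weighted averages of the values of $\varphi$. Therefore
$$
0\le F\le1,\qquad|F(x_v)-\varphi(v)|\le\gamma.\tag{10}
$$

Since the $\chi_u$ sum to one, every frequency of $G$ has at most $2q$ nonzero coordinates. Each coordinate is less than $J$ in absolute value. Each Fourier coefficient has modulus at most one, because $0\le G\le1$. It follows that
$$
F(x)=\sum_{\omega\in\Omega}\alpha_\omega\cos(\langle\omega,x\rangle+\zeta_\omega),\qquad|\alpha_\omega|\le1.
$$
The list $\Omega$ does not depend on $\varphi$ and has $O(Q^{2q})$ members. On $X$ we have $|\langle\omega,x\rangle|\le T$, for some $T=O(Q^g)$ with $T\ge1$.

The function $\Phi_\omega(z)=z^2/2-\alpha_\omega\cos(z+\zeta_\omega)$ satisfies $0\le\Phi_\omega''\le2$. Interpolate it linearly on a fixed uniform mesh of $[-T,T]$, with step at most $(\gamma/|\Omega|)^{1/2}$ and $O(T|\Omega|^{1/2})$ nodes $\tau$. The error is at most $\gamma/|\Omega|$.

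By convexity, the interpolant is an affine function plus $\sum_\tau c_{\omega\tau}|z-\tau|$, where $c_{\omega\tau}\ge0$ is half the jump of the slope at $\tau$. Its slopes are $O(T)$ and its values are $O(T^2)$. So $\sum_\tau c_{\omega\tau}=O(T)$, and the affine part has slope $O(T)$ and constant term $O(T^2)$.

Now $-F(x)=\sum_\omega\big(\Phi_\omega(\langle\omega,x\rangle)-\langle\omega,x\rangle^2/2\big)$. Hence, on $X$,
$$
\Big|F(x)+p(x)+\sum_{\omega,\tau}c_{\omega\tau}\,|\langle\omega,x\rangle-\tau|\Big|\le\gamma
$$
for a polynomial $p$ of degree at most two with coefficients $O(|\Omega|T^2)$. Each monomial $\mu$ of degree one or two satisfies $\pm\mu=|R^2\pm\mu|-R^2$ on $X$.

Take as the $s_j$ all the polynomials $\langle\omega,x\rangle-\tau$ and $R^2\pm\mu$. There are $O(T|\Omega|^{3/2})=O(Q^{g+3q})$ of them, and they do not depend on $\varphi$. We have found weights $\varepsilon\ge0$ and a constant $c=O(|\Omega|T^2)$ with $|F+a_\varepsilon-c|\le\gamma$ on $X$. The conclusion follows from (10). ∎

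**Theorem 4.4.** *Let $n\ge2$ and let $X$ have nonempty interior. Fix $b\ge1$ and $\eta\in(0,1)$. For every sufficiently large $m$, there are $s_1,\dots,s_m$ of degree at most two for which every formulation of accuracy $m^{-2}$ has size at least $m^{n-\eta}$.*

*Proof.* Choose $q$ with $(1-\eta/(2n))^q\le1/4$. For odd $h$, put
$$
g=\lceil h/n\rceil,\qquad r=\lfloor(1-\eta/(2n))h\rfloor.
$$
As $h\to\infty$, the ratio $r/(g+4q)$ tends to $n-\eta/2$. Fix an odd $h\ge3$ for which it exceeds $n-\eta$. Take $\theta$ from (8), and put $\gamma=\theta/28$ and $Q=\lfloor m^{1/(g+4q)}\rfloor$.

For large $m$, Lemma 4.3 uses at most $m$ polynomials. Repeat one of them, with weight zero, to have exactly $m$. Since $\psi$ is quadratic, each function $v\mapsto\psi(y[v])$ satisfies the hypothesis of that lemma. Let $\varepsilon^y$ and $c_y$ be the resulting data.

Consider a formulation of size $N$ and accuracy $m^{-2}$. We have $c_y+2\gamma>l^\star(\varepsilon^y)$, so Lemma 4.1 applies to
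$$
\Delta(v,y)=c_y+2\gamma-(1-m^{-2})\,a_{\varepsilon^y}(x_v).
$$
Uniformly in $y$, $c_y=O(Q^{2g+2q})=o(m^2)$. For large $m$ this gives $|\Delta(v,y)-\psi(y[v])|\le5\gamma$, and so $\mathbb E\Delta\le2$. Lemma 4.1 yields semidefinite factors of order $N'=O(N+m)$ with
$$
\mathbb E\,|\operatorname{tr}(A_vB_y)-\psi(y[v])|\le7\gamma=\theta/4.
$$
By Lemma 4.2,
$$
N'\log^r(2N')\ge c'\,m^{r/(g+4q)}
$$
for a constant $c'>0$. Since $r/(g+4q)>n-\eta>1$, we get $N\ge m^{n-\eta}$ for all large $m$. ∎

These instances come from programs with $O(m)$ operations. Evaluate each $s_j$, round it with unit roundoff $\varepsilon_j$, and add the results, with all other unit roundoffs set to zero.

**Corollary 4.5.** *Let $n\ge2$, let $X$ have nonempty interior, and let $\alpha>0$. Suppose that every list $s_1,\dots,s_m$ of degree at most two has formulations of size $O(mk^n)$ and accuracy $O(k^{-\alpha})$, with constants independent of $m$ and of the list. Then $\alpha\le2n/(n-1)$.*

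*Proof.* Accuracy $m^{-2}$ is reached at some $k=O(m^{2/\alpha})$, hence with size $O(m^{1+2n/\alpha})$. Theorem 4.4 gives $1+2n/\alpha\ge n-\eta$ for every $\eta\in(0,1)$. Let $\eta\to0$. ∎

## 5. CONCLUSION AND PERSPECTIVES

Let $X$ be compact and semialgebraic with nonempty interior, and let $n,d\ge2$. Among formulations of size $O(mk^n)$, the best convergence exponent uniform in the number of roundings is exactly $2n/(n-1)$. The hierarchy (7) attains it with monotone lower bounds.

The optimality statement concerns the exponent and the worst case over $m$. It does not exclude faster convergence for a fixed program, and we do not know whether the loss $m^\eta$ in Theorem 4.4 can be removed. For general $X$ the constants are not explicit, and we have not tested the hierarchy numerically. Another question is whether the same rate can be reached for the full error $\hat f-f$, without bounding its nonlinear part separately.
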